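# Expressiveness of Graph Convolutional Networks with Shared and Redrawn Topology Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph topology sampling keeps a random subset of the columns of the adjacency matrix of a graph convolutional network (GCN). One sample may be shared by all layers, or a new one may be drawn in each layer. Both choices have the same effective adjacency matrix, but we show that their expressive powers are incomparable. For redrawn samples we determine this power exactly: at any sampling rate strictly between zero and one, a deep GCN on featureless graphs expresses precisely the invariants of the system of closed neighborhoods. A shared sample can see more than this system with three layers. However, we construct non-isomorphic graphs whose nodes can be paired so that, under a shared sample, partners have the same output distribution at every depth, width and rate. One version uses loops and applies to the GCN. Another uses simple graphs and applies to every message-passing network with node dropout.

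## 1 Introduction

Sampling methods for GCNs differ in how often they draw a sample. FastGCN (Chen et al., 2018) selects new nodes in each layer, while GraphSAINT (Zeng et al., 2020) runs all layers on one subgraph. Li et al. (2022) model node sampling by replacing the normalized adjacency matrix $A$ with $AP$, where $P$ is random and diagonal. They bound the risk of a trained three-layer GCN through the *effective adjacency matrix* $A^*=\mathbb E[AP]$. Their algorithm shares one $P$ among the layers, and their first footnote extends the analysis to independent copies.

The matrix $A^*$ does not record which of the two choices was made. This leads to the following question:

> *What can a sampled GCN express about the graph, and does it matter whether the sample is redrawn between layers?*

**Our contributions.** We use constant node features, so that all information comes from the topology.

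*First*, we characterize redrawn sampling. On connected simple graphs with at most $N$ nodes, the mean outputs of GCNs of depth $2N+2$ are exactly the invariants of the rooted system of closed neighborhoods. The network uses no identifiers, random features or skip connections.

*Second*, we show that this power persists as the sampling rate tends to one. If all closed neighborhoods are distinct, one forward pass of a deep enough GCN computes any such invariant with high probability. A GCN on $A^*$ cannot distinguish two regular graphs of equal degree.

*Third*, we show that neither sampler dominates the other. The harder direction is a pair of graphs on which shared sampling fails at all rates simultaneously. The construction also shows that the color refinement classes of all induced subgraphs, of all sizes together, do not determine a graph.

### 1.1 Related Works

**Analyses of sampled GCNs.** The guarantee of Li et al. (2022) is an upper bound on the risk of one algorithm at depth three, and our results do not conflict with it. Niu et al. (2025) show that different samplers lead to different tangent kernels. We ask what any choice of weights can achieve.

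**Expressiveness through randomness.** Deterministic message passing is bounded by color refinement (Xu et al., 2019; Morris et al., 2019). Random node features remove this bound by serving as identifiers (Abboud et al., 2021; Sato et al., 2021). We use that idea too, but our identifiers must be created by deletions, in a network where no node can recognize its own message.

The closest work on shared samples is DropGNN (Papp et al., 2021). It gives neighborhoods that cannot be separated by dropping one or two nodes, and notes that larger dropouts separate them. Limitations for any fixed number of marked nodes are also known (Papp & Wattenhofer, 2022; Qian et al., 2022). Our pair resists every number of deletions at once.

**Graph reconstruction.** Cotta et al. (2021) apply message passing to the induced subgraphs of a given size. Arvind et al. (2024) prove that the color refinement classes of the one-node-deleted subgraphs determine connectedness. Nýdl (1992) constructs non-isomorphic graphs with the same induced subgraphs on any fixed fraction, below one, of the nodes. Proposition 3.4 is a variant of his theorem that retains the original degrees.

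Our equivalence relation is classical. It is a rooted isomorphism of extended double covers (Alon, 1986), and it is related to reconstruction from neighborhood lists (Aigner & Triesch, 1993). The idea of a parity defect that can be moved around a graph is due to Cai, Fürer and Immerman (1992).

### 1.2 Notations

Input graphs $G=(V,\mathcal E)$ are finite, undirected and connected. Where loops are allowed, each node has at most one. Let $\tilde A$ be the adjacency matrix plus the identity, so $\tilde A_{ii}=2$ at a loop and $\tilde A_{ii}=1$ otherwise. Put $d_i=\sum_j\tilde A_{ij}$ and $A_{ij}=\tilde A_{ij}/\sqrt{d_id_j}$.

The closed neighborhood of $i$ is $\Gamma(i)=\{j:\tilde A_{ij}>0\}$. Nodes with equal closed neighborhoods are *twins*, and a graph is *twin-free* if no two distinct nodes are twins. Primes refer to a second graph $G'$.

## 2 GCNs with Topology Sampling: Formulation and Main Components

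**Learner network.** With $\sigma$ the ReLU, a GCN of depth $k$ computes

$$
H_0=\mathbf 1,\qquad H_t=\sigma(AP_tH_{t-1}W_t+\mathbf 1b_t^\top),\qquad F=H_kW_{\rm out}. \tag{1}
$$

The widths, weights and biases are arbitrary. The output at node $v$ is the row $F(v)$. Since $x=\sigma(x)-\sigma(-x)$, the network of Li et al. is a special case of depth three.

**Graph topology sampling.** Fix rates $q(d)\in(0,1)$ and scalings $p^*(d)>0$ that depend on the degree. A sample $U\subseteq V$ contains each node $j$ independently with probability $q(d_j)$. The corresponding diagonal matrix has $P_{jj}=w(d_j):=p^*(d_j)/q(d_j)$ for $j\in U$ and $P_{jj}=0$ otherwise. Thus $A^*=A\,\mathrm{diag}(p^*(d_j))$.

Layer $t$ uses a sample $U_t$. Sampling is *redrawn* if $U_1,\dots,U_k$ are independent, and *shared* if they are equal.

Li et al. instead draw a uniform subset of prescribed size from each degree group. We call this the *fixed-size* sampler, and say explicitly when a result covers it.

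**Cover equivalence.** A *cover isomorphism* from $G$ to $G'$ is a pair of bijections $\alpha,\beta:V\to V'$ such that

$$
j\in\Gamma(i)\iff\beta(j)\in\Gamma'(\alpha(i)). \tag{2}
$$

Equivalently, the closed neighborhoods form the same set system once we forget which node owns which set. Because adjacency is symmetric, $(\beta,\alpha)$ also satisfies (2). Rooted graphs $(G,v)$ and $(G',v')$ are *cover equivalent* if some cover isomorphism has $\alpha(v)=v'$.

## 3 Main Theoretical Results

### 3.1 Informal Key Theoretical Findings

**1. Redrawn samples create identifiers but do not reveal who owns them.** Deletions at different layers can give all non-twins different embeddings. Each node then learns the identifiers in its closed neighborhood, without learning which one is its own.

**2. A shared sample links the layers but gives only one draw.** A node is absent from all layers or from none, which can expose ownership. However, the distributions produced by different parts of a graph can be linearly dependent. A determinant argument then hides whether these parts are arranged by an even or an odd permutation.

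### 3.2 Redrawn Samples

**Theorem 3.1.** *Consider redrawn sampling on simple graphs, with any rates and scalings.*

*(a) Cover equivalent rooted graphs have the same output distribution under every network (1). This also holds for the fixed-size sampler.*

*(b) Let $k\ge2N+2$. Let $f^*$ be a real function on rooted graphs with at most $N$ nodes that is constant on cover equivalence classes. Then one network of depth $k$ satisfies $\mathbb E F(v)=f^*(G,v)$ for all these rooted graphs.*

If neither graph has a 4-cycle, cover equivalence is rooted isomorphism. Indeed, $\alpha$ preserves $|\Gamma(i)\cap\Gamma(j)|$, and distinct nodes of such a graph are adjacent exactly when this number is at least two. On these graphs, the sampled GCN therefore expresses every isomorphism invariant.

The proof of (b) uses rare samples. The next theorem needs only a typical one.

**Theorem 3.2.** *Let $N\ge2$, $\delta\in(0,1)$ and $\Lambda=\log(N^2/\delta)$. Consider redrawn sampling with any scalings and a uniform rate $1-\eta$, where*

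$$
0<\eta\le\frac{\delta}{8N^3\Lambda}.
$$

*For every $f^*$ that is constant on cover equivalence classes, there is a network of depth $\lceil\Lambda/\eta\rceil+N$ such that*

$$
\Pr[F(v)=f^*(G,v)]\ge1-\delta
$$

*for every rooted twin-free graph with at most $N$ nodes, with loops allowed.*

At these rates a shared sample equals $V$ with probability at least $1-N\eta$. One pass with a shared sample is then almost deterministic, whatever the depth.

### 3.3 Shared Samples

Call $G$ and $G'$ *inseparable* by a class of networks if there is a bijection $\psi:V\to V'$ such that, under every network in the class, each node $v$ has the same output distribution as $\psi(v)$. Any number of independent passes, observed at a uniformly random node, then gives no information about which graph was used.

A *message-passing network on the sampled subgraph* $G[U]$ starts from a constant state. Each sampled node repeatedly applies an arbitrary function to its own state and the multiset of states of its sampled neighbors. Other nodes output a fixed symbol. This includes a run of DropGNN and a GCN renormalized on $G[U]$.

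**Theorem 3.3.** *In each of the following settings there are connected graphs $G,G'$ that admit no cover isomorphism and are inseparable under shared sampling.*

*(a) The networks are all those of the form (1), with arbitrary rates and scalings, under independent or fixed-size sampling. The graphs are twin-free and have loops.*

*(b) The networks are all message-passing networks on the sampled subgraph, under any sampler for which the probability of $U$ depends only on $|U|$. The graphs are simple. Moreover, for every $m$, their $m$-node induced subgraphs have the same multiset of color refinement classes.*

*In each setting, one pair works for all the samplers.*

Redrawn sampling separates the first pair by Theorem 3.2 and the second by Theorem 3.1. For the fixed-size sampler, loops can be avoided if the pair may depend on the rate.

**Proposition 3.4.** *For every $q<1$ there are simple rooted graphs that are not cover equivalent and have the following property. Under every shared fixed-size sampler with rates at most $q$, every network (1) has the same output distribution at the two roots.*

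## 4 A Three-Layer Example

We now show that a shared sample can see more than redrawn samples. Let $J$ be the $n\times n$ all-ones matrix, and consider the standard pair

$$
\tilde A=\begin{pmatrix}I&J\\J&I\end{pmatrix},\qquad
\tilde A'=\begin{pmatrix}J&I\\I&J\end{pmatrix}.
$$

Here $G$ is complete bipartite, and $G'$ consists of two cliques joined by a perfect matching. Exchanging the block columns is a cover isomorphism. By Theorem 3.1(a), redrawn sampling cannot distinguish these graphs at any depth. Neither can a GCN on $A^*$, since they are regular of equal degree.

Take a shared sample $U$ of rate $q$. Define $g(i)=1$ if two different values each occur at least twice among the counts $|\Gamma(j)\cap U|$, $j\in\Gamma(i)\cap U$. Otherwise put $g(i)=-1$. By Lemma A.1 below, two layers compute $g$. Let the third layer output $APg$.

In $G$, all sampled neighbors of $i$ other than $i$ have the same count, so $g\equiv-1$. The output at $v$ is negative unless $U$ misses $\Gamma(v)$.

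In $G'$, the sampled nodes of a clique have two different counts, according to whether their partners are sampled. Suppose that at least two matching edges are sampled at both ends, two only on the left, and two only on the right. Then $g\equiv1$ and the output is positive.

Put $\gamma=q\min(q,1-q)$. By a union bound, the sign of the output identifies the graph with error probability at most $3n(1-\gamma)^{n-1}$.

## 5 Conclusion

Two samplers with the same effective adjacency matrix can have incomparable expressive power. Redrawn samples reveal exactly the system of closed neighborhoods. A shared sample can reveal more than this system, and can also fail to determine it.

These results concern representation and give no guarantee for gradient training. The widths are not optimized, and the graphs in Theorem 3.3 are very large. One case remains open: whether a shared sample with independent node choices lets network (1), which retains the original degrees, distinguish all non-isomorphic rooted *simple* graphs.

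## A Preliminaries

Put $B=A\,\mathrm{diag}(w(d_j))$, and let $E_t$ be the diagonal indicator matrix of $U_t$. Then $AP_t=BE_t$. Define the *view* of node $i$ at level $t$ by

$$
c_0(i)=*,\qquad c_t(i)=\sum_{j\in U_t}B_{ij}\,[c_{t-1}(j)].
$$

This is a formal linear combination in which equal views are collected.

**Lemma A.1.** *The output $F(v)$ of a network of depth $k$ is a function of $c_k(v)$, and this function does not depend on the graph. Conversely, on a finite family of graphs, every real function of $c_k(v)$ is the output of such a network.*

**Proof.** The first claim follows by induction from (1).

For the second, only finitely many views occur at each level. Suppose that the views at level $t-1$ have linearly independent embeddings, as is true at level zero. Then distinct views at level $t$ give distinct aggregated vectors. Choose a linear functional taking distinct values $s_1<\dots<s_m$ on these vectors, and thresholds $b_1<s_1<b_2<\dots<b_m<s_m$. The matrix $(\sigma(s_i-b_j))_{ij}$ is triangular with positive diagonal, so the new embeddings are linearly independent. At level $k$, the readout can assign them arbitrary values. ∎

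For the rest of this appendix and in Appendix B, graphs are simple or twin-free. Twins therefore have equal rows and columns in $B$, and equal views. Every closed neighborhood is a union of twin classes.

Call level $t$ *discrete* if non-twins have different views at that level. If level $t-1$ is discrete and $U_t$ meets every twin class, then the support of $c_t(i)$ lists the classes in $\Gamma(i)$. Hence level $t$ is discrete too.

A view $\omega$ at level $k$ determines sets of lower views. Put $\mathcal S_k=\{\omega\}$, and let $\mathcal S_{t-1}$ be the union of the supports of the members of $\mathcal S_t$.

## B Redrawn Samples

### B.1 Lemmas

#### B.1.1 Creating identifiers

Fix a level $s$ and non-twins $i,i'$. Define row vectors by

$$
z_s=(e_i-e_{i'})^\top B\ne0,\qquad z_{t-1}=z_tE_tB.
$$

Say that the pair is *split at $t$* if $z_tE_t\mathbf 1\ne0$. By induction on the level, $c_s(i)$ determines the $i$th entry of $BE_sBE_{s-1}\cdots BE_t\mathbf 1$. A split pair therefore has $c_s(i)\ne c_s(i')$. We use two facts.

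**(F1)** If $z_t\ne0$ and $z_tE_t=z_t$, then $z_{t-1}\ne0$. Indeed, $z_t$ lies in the row space of $B$. Also, $B$ is similar to a symmetric matrix, so $B$ and $B^2$ have the same left kernel.

**(F2)** If $z_t\mathbf 1=0$, the sample $U_t$ omits exactly one node $j$, and the pair is not split at $t$, then $z_tE_t=z_t$. Indeed, $0=z_tE_t\mathbf 1=-z_t(j)$.

**Lemma B.1.** *If $s\ge|V|-1$, some choice of $U_1,\dots,U_s$ makes level $s$ discrete.*

**Proof.** Choose $U_s,U_{s-1},\dots$ in this order, keeping $z_t\ne0$ for all pairs of non-twins not yet split. If one such pair has $z_t\mathbf 1\ne0$, take $U_t=V$. Otherwise omit a single node in the support of $z_t$ for one such pair.

In both cases a new pair is split, and (F1) and (F2) preserve the invariant. Being not yet split is an equivalence relation on nodes, and each step increases its number of classes. So $|V|-1$ steps suffice. Any remaining samples are arbitrary. ∎

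**Lemma B.2.** *In the setting of Theorem 3.2, put $s=\lceil\Lambda/\eta\rceil$. With probability at least $1-\delta$, level $s$ is discrete and $U_{s+1}=\dots=U_{s+N}=V$.*

**Proof.** A *drop* is a pair $(j,t)$ with $j\notin U_t$. Let $\mathcal R$ be the event that no drop has $s-N<t\le s+N$ and that any two drops are more than $N$ layers apart. Since $s\le2\Lambda/\eta$,

$$
\Pr[\mathcal R^c]\le2N^2\eta+sN^2(N+1)\eta^2\le4N^3\Lambda\eta\le\delta/2.
$$

We claim that on $\mathcal R$, a pair that is never split has $z_t\ne0$ for all $t\le s$. Use downward induction. If $U_t=V$, apply (F1). Otherwise $U_t$ omits one node, $t+N\le s$, and layers $t+1,\dots,t+N$ omit none. The pair is not split in these layers, so

$$
z_{t+N}B^a\mathbf 1=0\qquad(0\le a<N).
$$

The Cayley–Hamilton theorem gives $z_t\mathbf 1=z_{t+N}B^N\mathbf 1=0$. Now (F2) and (F1) prove the claim.

Expose the samples from layer $s$ downward. If $z_t(j)\ne0$, then once all other choices in layer $t$ are fixed, at least one of the two choices for $j$ splits the pair. The conditional probability of a split is thus at least $\eta$ whenever $z_t\ne0$. Hence the probability that the pair is never split and all $z_t$ are nonzero is at most $(1-\eta)^s\le\delta/N^2$. A union bound over fewer than $N^2/2$ pairs finishes the proof. ∎

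#### B.1.2 A view that certifies the graph

Define the *size* of a simple graph as $(n,|V|)$, where $n$ is its number of twin classes. Order sizes lexicographically.

**Lemma B.3.** *Let $(G,v)$ be simple with at most $N$ nodes, and let $k\ge2N+2$. There is a possible value $\omega$ of $c_k(v)$ with the following property. If $\omega$ is also possible at a simple rooted graph $(G',v')$, then either $G'$ has larger size or the two rooted graphs are cover equivalent.*

**Proof.** Put $s=k-N-3\ge N-1$, and use Lemma B.1 to make level $s$ discrete. Let $U_{s+3}$ and $U_{s+4}$ contain exactly one node from each twin class. Let every other sample above level $s$ be $V$, and set $\omega=c_k(v)$.

All levels from $s$ onward are discrete. Since $k-(s+4)=N-1$ is at least the diameter, $\mathcal S_t$ contains the views of all $n$ classes for $s\le t\le s+4$.

Suppose that some samples on $G'$ give $c'_k(v')=\omega$. Then $n'\ge n$, and we may assume $n'=n$. For $s\le t\le s+4$, matching equal views defines a bijection $\phi_t$ from the classes of $G$ to those of $G'$.

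*Neighborhoods.* Index $B$ by classes, and let $u_t(y)$ count the sampled nodes of class $y$. Comparing coefficients gives

$$
B_{xy}\,u_t(y)=B'_{\phi_tx,\,\phi_{t-1}y}\,u'_t(\phi_{t-1}y),\qquad s<t\le s+4. \tag{3}
$$

Taking $x=y$ shows that all these $u'_t$ are positive. Thus $(\phi_t,\phi_{t-1})$ satisfies (2) on classes. By symmetry of adjacency, for $s<t<s+4$ the classes $\phi_{t+1}x$ and $\phi_{t-1}x$ have the same closed neighborhood, so they are equal. Extend $\phi_t$ with period two to all $t\ge s$.

*Class sizes.* For $t=s+1,s+2$, take $x=y$ and divide (3) at $t$ by (3) at $t+2$. This gives

$$
|y|=\frac{u'_t(\phi_{t-1}y)}{u'_{t+2}(\phi_{t-1}y)}\le|\phi_{t-1}y|.
$$

Hence $|V'|\ge|V|$, and we may assume equality. Every $\phi_t$ then preserves class sizes, and therefore degrees.

*The root.* We show for $t\ge s+4$ that $c'_t(x')=c_t(x)$ implies $x'=\phi_tx$. This holds at $t=s+4$. For larger $t$, comparing supports and using the induction hypothesis gives $\Gamma'(x')\supseteq\Gamma'(\phi_tx)$. Comparing the coefficients of $c_{t-1}(x)$ gives

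$$
\frac{|x|\,w(d_x)}{d_x}\le\frac{|x|\,w(d_x)}{\sqrt{d'_{x'}d_x}}.
$$

So $d'_{x'}\le d_x=d'_{\phi_tx}$. The inclusion is therefore an equality, and $x'=\phi_tx$.

At $t=k$, this shows that $\phi_k$ sends the class of $v$ to the class of $v'$. Lift $\phi_k$ and $\phi_{k-1}$ to bijections $\alpha$ and $\beta$ of nodes with $\alpha(v)=v'$. They satisfy (2). ∎

### B.2 Proofs of the theorems

**Proof of Theorem 3.1.** (a) Let $\gamma_t=\alpha$ when $k-t$ is even and $\gamma_t=\beta$ otherwise. Both maps preserve degrees, so $B'_{\gamma_t(i),\gamma_{t-1}(j)}=B_{ij}$. The samples $U'_t=\gamma_{t-1}(U_t)$ are independent and have the correct distribution, for either sampler. Induction gives $c'_t(\gamma_t(i))=c_t(i)$. In particular $c'_k(v')=c_k(v)$, and Lemma A.1 applies.

(b) List representatives $(G_a,v_a)$ of the equivalence classes in order of size, and let $\omega_a$ be given by Lemma B.3. The matrix

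$$
M_{ab}=\Pr\nolimits_{G_a}[c_k(v_a)=\omega_b]
$$

is triangular. Its diagonal is positive because every sequence of samples has positive probability. Solve $M\lambda=(f^*(G_a,v_a))_a$, and use Lemma A.1 to realize $F(v)=\sum_b\lambda_b\mathbb 1[c_k(v)=\omega_b]$. Its mean is correct on the representatives, and hence everywhere by (a). ∎

**Proof of Theorem 3.2.** Let $k=s+N$, and call a run *good* if it satisfies the conclusion of Lemma B.2. Suppose that good runs on $(G,v)$ and $(G',v')$ give the same view.

In both graphs, $\mathcal S_s$ and $\mathcal S_{s+1}$ list the distinct views of all nodes. Matching them gives a cover isomorphism $(\phi_{s+1},\phi_s)$. Extend $\phi_t$ with period two.

By induction on $t\ge s+1$, the equality $c'_t(i')=c_t(i)$ implies $i'=\phi_t(i)$. Indeed, neither run drops a node above level $s$, so comparing supports gives

$$
\Gamma'(i')=\phi_{t-1}(\Gamma(i))=\Gamma'(\phi_t(i)),
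$$

and $G'$ is twin-free. At $t=k$ we find that the two roots are cover equivalent.

Thus $f^*$ is a well-defined function of the view on good runs. Extend it by zero to other views and apply Lemma A.1. ∎

## C Shared Samples

### C.1 Lemmas

#### C.1.1 A frame that records parity

Fix $r\ge4$. A *block* has *anchors* $a_1,\dots,a_r$ and a *hub* $h_\pi$ for each permutation $\pi\in S_r$. For each $i$, join $h_\pi$ to $a_{\pi(i)}$ by $i$ paths of length two, each with a new middle node.

The *frame* consists of two blocks and two *terminals* $v_+,v_-$. In both blocks, $h_\pi$ is adjacent to $v_{\operatorname{sgn}\pi}$.

A permutation $\tau$ acts on a block by $a_j\mapsto a_{\tau(j)}$ and $h_\pi\mapsto h_{\tau\pi}$. A pair $(\tau,\tau')$ of equal sign gives an automorphism of the frame, which exchanges the terminals if both permutations are odd.

An *extension* of the frame adds *extra* nodes. Each has a closed neighborhood of size at most four, consisting of anchors and extra nodes.

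**Lemma C.1.** *Let $(\alpha,\beta)$ be a cover isomorphism between two extensions. Then $\alpha$ maps the anchors block by block, possibly exchanging the blocks, through two permutations of equal sign.*

*Moreover, $\alpha$ and $\beta$ map each component $K$ of the extra nodes onto the same component $K'$. We have $|\Gamma(i)\cap K|=|\Gamma'(\alpha(i))\cap K'|$ for every node $i$.*

**Proof.** Both maps preserve the sizes of closed neighborhoods. These are $2+r(r+1)/2$ for hubs, $1+r!$ for terminals, at least $1+r!(r+1)/2$ for anchors, and at most four otherwise. So both maps preserve the sets of hubs, terminals and anchors. Each of these sets is independent, and (2) gives $\beta(i)\in\Gamma'(\alpha(i))$. Hence $\alpha=\beta$ on them.

The map $\alpha$ preserves $|\Gamma(i)\cap\Gamma(j)|$. For $h_\pi$ and $a_j$, this number is $\pi^{-1}(j)$ within a block and zero across blocks. So $\alpha$ maps the anchors of the two blocks through permutations $\tau,\tau'$, and maps their hubs $h_{\rm id}$ to $h_\tau$ and $h_{\tau'}$. The two hubs $h_{\rm id}$ have a common neighbor. Their images must have one too, so the signs agree.

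Among the remaining nodes, the middle nodes are those adjacent to a hub. Both maps therefore preserve the set of extra nodes. If $i,j$ are equal or adjacent extra nodes, then $\beta(j)$ is equal or adjacent to both $\alpha(i)$ and $\alpha(j)$. Thus $\alpha$ and $\beta$ map $K$ into one component. The same argument for the inverse maps shows that they map onto it. The last equality follows from (2). ∎

#### C.1.2 Linear dependence hides parity

Let $O_1,\dots,O_r$ be graphs, not necessarily connected. For $\rho,\rho'\in S_r$, define $G(\rho,\rho')$ as follows. Join anchor $a_j$ of the first block to all nodes of a copy of $O_{\rho(j)}$. Do the same in the second block with $O_{\rho'(j)}$. We regard each attached copy as part of its block.

Let $\theta$ be a transposition, and put

$$
G=G(\mathrm{id},\mathrm{id}),\qquad G'=G(\theta,\mathrm{id}).
$$

Suppose that each pair $(O_i,U)$ with $U\subseteq V(O_i)$ is assigned a *signature* with the following property.

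**(S)** Fix the sample outside the copies attached to the first block. Then the probability of the whole sample, and the outputs outside those copies, depend on $\rho$ and on the samples inside the copies only through the ordered list of their $r$ signatures.

Define formal sums

$$
\Phi_i=\sum_{U\subseteq V(O_i)}[\operatorname{sig}(O_i,U)].
$$

**Lemma C.2.** *If (S) holds and $\Phi_1,\dots,\Phi_r$ are linearly dependent, then $G$ and $G'$ are inseparable.*

**Proof.** Let $v$ be a terminal or a node of the second block. Fix a network and a set of output values. Let $p(\rho)$ be the probability that the output at $v$ in $G(\rho,\mathrm{id})$ lies in this set.

By (S), summing over the samples gives

$$
p(\rho)=T(\Phi_{\rho(1)},\dots,\Phi_{\rho(r)})
$$

for a multilinear form $T$ that does not depend on $\rho$. Therefore $\sum_\rho\operatorname{sgn}(\rho)p(\rho)$ is an alternating multilinear form evaluated at dependent vectors, and it vanishes.

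An even permutation of the first block fixes $v$, so $p(\rho)$ depends only on the sign of $\rho$. It follows that $p(\mathrm{id})=p(\theta)$. Set $\psi(v)=v$ for these nodes.

By symmetry of the blocks, each node of the first block has the same output distribution in $G$ and in $G(\mathrm{id},\theta)$. The pair $(\theta,\theta)$ gives an isomorphism from $G(\mathrm{id},\theta)$ to $G'$ that maps the first block onto the first block. Use it to define $\psi$ there. ∎

### C.2 Proofs of the main statements

**Proof of Theorem 3.3.** In both parts, the $O_i$ will be disjoint unions of paths and cycles that are pairwise non-isomorphic even when loops are ignored.

By Lemma C.1, a cover isomorphism sends each attached component to a component of the same order at the image anchor. It sends cycles to cycles and paths to paths, since a component $K$ is a cycle exactly when $|\Gamma(i)\cap K|=3$ for all $i\in K$. The two anchor permutations would therefore be $\mathrm{id}$ and $\theta$. Their signs differ, so there is no cover isomorphism from $G$ to $G'$.

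It remains to find signatures for Lemma C.2. We begin with the simpler case.

*(b)* Let $O_1,\dots,O_r$ be all isomorphism types of induced subgraphs of $C_6$ or of $2C_3$, the union of two triangles. Include the empty graph, so that $r=16$. The signature of $(O_i,U)$ is the isomorphism type of $O_i[U]$, except that $C_6$ and $2C_3$ receive the same signature.

The signature determines $|U|$. In a sampled copy of either $C_6$ or $2C_3$, all six nodes have the same state in every round. Each has two neighbors in that state, together with the anchor if it is sampled. Exchanging the two graphs therefore changes no state, which proves (S).

The $r$ vectors $\Phi_i$ lie in a space of dimension $r-1$, so Lemma C.2 applies.

The multiset of all color refinement colors of the sampled subgraph is also determined by the signatures and the remaining sample, and it is invariant under isomorphism. The same alternating-sum argument, with $U$ uniform among the $m$-subsets, gives the last claim of (b).

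*(a)* Let $L_m$ be the path on $m$ nodes with a loop at each end. We use the sixteen components

$$
C_4,\dots,C_{14},\qquad L_3,\dots,L_7.
$$

They have 124 nodes in total. Once attached to an anchor, each of their nodes has $d_i=4$. The components are twin-free, and all other adjacent nodes have closed neighborhoods of different sizes. So $G$ and $G'$ are twin-free.

Let $O$ be a disjoint union of these components, and let $U\subseteq V(O)$. Give each node of $U$ a *type* according to its component in $O[U]$:

- If this is an entire component of $O$, the type is $(\infty,1)$.
- If it is a loopless path on $\ell$ nodes, the type is $(\ell,x)$, where $x$ is the position counted from the nearer end.
- If it is a path on $m$ nodes with one loop, the type is $(2m,x)$, where the nodes are numbered along the path so that the loop is at $x=m$.

A path with one loop is a path of twice the length folded at its middle edge. Consequently, the type of a node determines the total $\tilde A$-weight that it receives from sampled nodes of each type in $O$. In particular, type $(2m,m)$ receives weight two from its own type in both cases, and type $(\infty,1)$ receives weight three.

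Let $\ell(i)$ be the first coordinate of the type of $i$. Define the signature as the monomial

$$
\operatorname{sig}(O,U)=\prod_{i\in U}\xi_{\ell(i)}.
$$

Only the fourteen variables $\xi_1,\dots,\xi_{13},\xi_\infty$ occur. The monomial determines the number of nodes of each type. For even $\ell$, all positions are equally frequent. For odd $\ell$, the middle position is half as frequent as each other position.

Consider the $M^{16}$ unions in which every component has multiplicity between 1 and $M$. At least $M^{15}/124$ of them have the same number of nodes. Take these as $O_1,\dots,O_r$.

The degrees in $G(\rho,\rho')$ now do not depend on $\rho$ or $\rho'$. The probability of a sample depends on an attached copy only through its number of sampled nodes, which is the degree of its signature.

By induction on the level, sampled nodes of the same type at the same anchor have equal views. Their recursion depends only on the types and on the message from the anchor. The anchor's recursion depends on its attached copy only through the number of nodes of each type. Unsampled nodes send no messages. Lemma A.1 therefore gives (S).

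The vectors $\Phi_i$ lie in a space of dimension at most $(124M+1)^{14}$. For large $M$ this is less than $M^{15}/124\le r$. They are then dependent, and Lemma C.2 applies. ∎

**Proof of Proposition 3.4.** Take $r\ge\max\{4,2/(1-q)\}$, and let $n$ exceed the number of nodes of the frame. Define $G_\rho$ by joining anchor $j$ of the first block to anchor $\rho(j)$ of the second through a path with $n$ inner nodes. Root it at $v_+$. Up to rooted isomorphism, $G_\rho$ depends only on $\operatorname{sgn}\rho$.

By Lemma C.1, a cover isomorphism from $G_{\rm id}$ to $G_\theta$ would preserve the pairing of anchors by paths. Its two anchor permutations would then have opposite signs, which is impossible.

All inner path nodes belong to one degree group. The sampler omits at least $(1-q)rn\ge2n$ nodes of this group, and fewer than $n$ of them lie in the frame. So more than $n$ path nodes are omitted, and two paths omit a node at the same position.

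Number the paths and positions from the first block. Choose the first such position, and the first two paths omitting it. Exchange the parts of these paths beyond that position, together with their samples and their final anchors.

This is an involution on pairs $(\rho,U)$. It reverses the sign of $\rho$ and preserves the probability of $U$. It also preserves the sampled subgraph with its original degrees, through an isomorphism that fixes the frame. Hence it preserves the view of $v_+$. Summing over even and odd $\rho$ shows that the two output distributions agree. ∎

## References

- Abboud, R., Ceylan, İ. İ., Grohe, M., Lukasiewicz, T. The surprising power of graph neural networks with random node initialization. IJCAI, 2021.
- Aigner, M., Triesch, E. Reconstructing a graph from its neighborhood lists. *Combin. Probab. Comput.*, 1993.
- Alon, N. Eigenvalues and expanders. *Combinatorica*, 1986.
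- Arvind, V., Köbler, J., Verbitsky, O. On the expressibility of the reconstructional color refinement. arXiv:2406.09351, 2024.
- Cai, J.-Y., Fürer, M., Immerman, N. An optimal lower bound on the number of variables for graph identification. *Combinatorica*, 1992.
- Chen, J., Ma, T., Xiao, C. FastGCN: Fast learning with graph convolutional networks via importance sampling. ICLR, 2018.
- Cotta, L., Morris, C., Ribeiro, B. Reconstruction for powerful graph representations. NeurIPS, 2021.
- Li, H., Wang, M., Liu, S., Chen, P.-Y., Xiong, J. Generalization guarantee of training graph convolutional networks with graph topology sampling. ICML, 2022.
- Morris, C., et al. Weisfeiler and Leman go neural: Higher-order graph neural networks. AAAI, 2019.
- Niu, Z., Anitescu, M., Chen, J. Neighborhood sampling does not learn the same graph neural network. arXiv:2509.22868, 2025.
- Nýdl, V. Finite undirected graphs which are not reconstructible from their large subgraphs. *Discrete Math.*, 1992.
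- Papp, P. A., Martinkus, K., Faber, L., Wattenhofer, R. DropGNN: Random dropouts increase the expressiveness of graph neural networks. NeurIPS, 2021.
- Papp, P. A., Wattenhofer, R. A theoretical comparison of graph neural network extensions. ICML, 2022.
- Qian, C., et al. Ordered subgraph aggregation networks. NeurIPS, 2022.
- Sato, R., Yamada, M., Kashima, H. Random features strengthen graph neural networks. SDM, 2021.
- Xu, K., Hu, W., Leskovec, J., Jegelka, S. How powerful are graph neural networks? ICLR, 2019.
- Zeng, H., et al. GraphSAINT: Graph sampling based inductive learning method. ICLR, 2020.
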